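\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

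\title{Higher order unbiased sampling with equal weights on products of
connected manifolds and rough domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher order scrambled digital nets integrate functions of mixed Sobolev
smoothness $\alpha$ on the unit cube with equal weights, without bias, and with
root mean square error $O(N^{-\alpha-1/2+\eps})$.  We show that these
properties require neither the cube nor a smooth density.  Let $X$ be a closed
connected Riemannian manifold, or the closure of a bounded connected Lipschitz
domain, of dimension $n$.  Let $\mu$ be a probability measure on $X^s$ with a
measurable density between two positive constants.  For every $\alpha>0$ and
$N\ge3$ we construct $N$ random points, each with law $\mu$, whose plain
average has root mean square error
$O(N^{-\alpha/n-1/2}(\log N)^{(s+2)\alpha/n})$.  No randomized algorithm has a
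better algebraic exponent.  The result extends, with a modified exponent and
for $\alpha>n/2$, to doubling measures whose supports are uniformly connected
and uniformly non-flat.  For product measures and sufficiently summable
coordinate weights we obtain higher order bounds independent of $s$.  The
points are not nets.  Each is chosen from a random pair, and short pairs cancel
the error left by long ones.
\end{abstract}

\section{Scope of the results}

We estimate $I(f):=\int f\dd\mu$ by
\[
 \widehat I_N(f):=\frac1N\sum_{i=1}^Nf(Y_i),
\]
where every node $Y_i$ has law $\mu$ and the nodes do not depend on $f$.  For
Lebesgue measure on $[0,1]^s$, Dick's order-$d$ scrambled nets have root mean
square error $O(N^{-\min(\alpha,d)-1/2+\eps})$ in the Sobolev space of mixed
smoothness $\alpha$ \cite{Dick2011,Dick2026}.  The proof of
\cite[Lemma~5.2]{Dick2026} shows where the cube enters.  A change of one digit
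translates a cell onto another cell, and translations of geometrically
decreasing length combine into finite differences of high order.  On a sphere,
or for a rough density, there are no such measure-preserving translations.

We keep the differences of decreasing length and dispense with the
translations.  The following statements are proved.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item In a reproducing kernel Hilbert space which admits a suitable sequence of
couplings, equal weights achieve the variance of an ideal regularized control
variate (Theorem~\ref{thm:abstract}).
\item On products of closed connected manifolds or bounded connected Lipschitz
domains of dimension $n$, with any joint density between two positive
constants, the error $O(N^{-\alpha/n-1/2+\eps})$ is attained for every real
$\alpha\ge0$ and every sample size (Corollary~\ref{cor:rmse}).
\item If the factor measure is doubling, its support is uniformly connected and
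non-flat, and balls of radius $r$ have mass at least $cr^\gamma$, then for
$\alpha>n/2$ the error is $O(N^{-1-(\alpha-n/2)/\gamma+\eps})$
(Theorem~\ref{thm:main}).  This covers all beta distributions and the
Sierpi\'nski carpet.
\item For products of these measures and sufficiently summable coordinate
weights, the constant is independent of $s$ (Theorem~\ref{thm:weighted}).
\item The exponent in (ii) is optimal among all randomized algorithms.  The
exponent in (iii) is optimal among estimators of the above form if the mass
bound is sharp at one point (Proposition~\ref{prop:lower}).
\end{enumerate}

The closest earlier result is due to Basu and Owen \cite{BO2017}.  Their
scrambled geometric nets on products of $n$-dimensional sets have error
$O(N^{-1/n-1/2}(\log N)^{(s-1)/2})$, which corresponds to $\alpha=1$.  They
also showed that the usual maps from the cube to simplices and spheres are too
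singular to transfer even the first order rate of scrambled nets
\cite{BO2016}.  For the triangle see \cite{GSY2017}, and for
dimension-independent bounds of Monte Carlo order on products of spheres see
\cite{KS2005}.  Deterministic equal-weight rules of optimal size exist on a
single sphere or closed manifold \cite{BRV2013,GG2021} and for doubling weights
on an interval \cite{GP2017}; larger ones exist on general path-connected
spaces \cite{Kane2015}.  With unequal weights, optimal exponents are known in
considerable generality \cite{Bach2017,Krieg2019,Ullrich2017}.  To our
knowledge, (ii) is new for $\alpha>1$ even for the uniform distribution on a
product of two spheres or two triangles.

Several ingredients are borrowed.  Choosing one point from each pair is the
halving step of kernel thinning \cite{DM2024} and of \cite{BJ2025}, where the
error bounds are of order $N^{-1}$ up to logarithms.  Ridge regression under a
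leverage bound is used for quadrature in \cite{Bach2017}.  Sample splitting
removes bias in \cite{OGC2017}, and martingales preserve marginals in
\cite{DT2004}.  The step which passes the rate $N^{-1}$ is the use of pairs at
all scales, each scale correcting the preceding one.

Throughout, $c$ and $C$ are positive constants which may change from line to
line.  They are absolute in Sections~\ref{sec:scheme} and~\ref{sec:variance},
and they never depend on $N$ or $f$.  Functions are real-valued.

\section{Random pairs and the choice of signs}\label{sec:scheme}

\subsection{A ladder of couplings takes the place of the digits}

Let $\mu$ be a Borel probability measure on a compact metric space $\Omega$.
Let $H$ be a separable Hilbert space of continuous functions on $\Omega$ with
$\sup\abs f\le\norm f$.  Define $\delta_x,\bar\delta\in H$ by
$\ip{\delta_x}f=f(x)$ and $\ip{\bar\delta}f=I(f)$.

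Put $\pi_0:=\mu\otimes\mu$, and let $\pi_1,\ldots,\pi_L$, $L\ge1$, be
probability measures on $\Omega^2$ with both marginals equal to $\mu$.  For
$0<\lambda\le1$ put
\[
 \E_k(f):=\frac12\int\bigl(f(x)-f(y)\bigr)^2\dd\pi_k(x,y),
 \qquad
 \norm f_k^2:=\E_k(f)+\lambda\norm f^2.
\]
Thus $\E_0(f)=\Var_\mu(f)$.  We call these couplings a \emph{ladder} with
parameters $\lambda$, $A\ge1$ and $\kappa\ge1$ if, for all $f\in H$,
\begin{align}
 \norm f_{k-1}^2&\le A\norm f_k^2
   &&(1\le k\le L),\tag{L1}\label{L1}\\
 \abs{f(x)-f(y)}^2&\le\kappa\norm f_k^2
   &&(0\le k\le L,\ (x,y)\in\supp\pi_k),\tag{L2}\label{L2}\\
 \E_L(f)&\le\lambda\norm f^2.\tag{L3}\label{L3}
\end{align}
In this section and the next we fix a ladder and assume that $N\ge2$ and
\begin{equation}\label{eq:size}
 N\ge C_0AL^2\kappa\log(N/\lambda),
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\subsection{Each group corrects the rounding error of the preceding group}

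Put $M:=\lfloor N/(2L)\rfloor\ge N/(4L)$.  Divide $2LM$ of the indices into two
\emph{halves}, each consisting of $L$ groups of size $M$.  For an index $i$ in
the $k$th group of either half, draw $(x_i,y_i)$ from $\pi_k$.  Add the
remaining indices to the first half, and for them draw $x_i=y_i$ from $\mu$.
All pairs are independent.  Put
\[
 v_i:=\tfrac12(\delta_{x_i}-\delta_{y_i}),\qquad
 b_i:=\tfrac12(\delta_{x_i}+\delta_{y_i})-\bar\delta.
\]
We shall choose signs $\chi_i$, and set $Y_i:=x_i$ if $\chi_i=1$ and
$Y_i:=y_i$ if $\chi_i=-1$.  Then
\begin{equation}\label{eq:node}
 \delta_{Y_i}-\bar\delta=b_i+\chi_iv_i.
\end{equation}
The signs of the remaining indices are immaterial.

The following procedure is applied to each half.  Fix one half, denote its
groups by $J_1,\ldots,J_L$, and let $J_0$ be the whole of the other half.
Define operators and norms on $H$ by
\[
 S_k:=\sum_{i\in J_k}v_i\otimes v_i+\frac{M\lambda}2\,\Id,
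 \qquad \abs g_k^2:=\ip{S_kg}g,
\]
where $(v\otimes v)g=\ip vg v$.  Note that $\Ex\abs g_k^2=(M/2)\norm g_k^2$.
Call the half \emph{regular} if
\begin{equation}\label{eq:regular}
 \frac M4\norm g_k^2\le\abs g_k^2\le M\norm g_k^2
 \qquad(g\in H,\ 1\le k\le L).
\end{equation}
This event depends only on the pairs of the half.  If it fails, use independent
fair signs and put $t_i:=0$.

On a regular half, put $a_i:=S_k^{-1}v_i$ for $i\in J_k$, $k\ge1$, and
$d_j:=b_j$ for $j\in J_0$.  For $k=1,\ldots,L$ proceed as follows.
\begin{enumerate}[leftmargin=2.2em]
\item Form the partial sums of $e_{k-1}:=\sum_{j\in J_{k-1}}d_j$ in the order
of the indices.  Let $e_{k-1}^*$ be the first partial sum $e$ with
$\max_{i\in J_k}\abs{\ip{a_i}e}>1/2$; in this case we say that a \emph{stop}
occurs.  If there is no such sum, put $e_{k-1}^*:=e_{k-1}$.
\item For $i\in J_k$ put $t_i:=-\ip{a_i}{e_{k-1}^*}$.  Using fresh independent
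randomness, draw the sign $\chi_i$ with mean $t_i$, and put
$d_i:=(\chi_i-t_i)v_i$.
\end{enumerate}
Finally put $e_L:=\sum_{j\in J_L}d_j$.

Let $\Ex'$ denote expectation conditional on the pairs of the fixed half.
Reveal the pairs in $J_0$ one at a time, and then the signs in
$J_1,\ldots,J_L$ one at a time.  Under $\Ex'$ the $d_j$ are martingale
differences for this filtration.  We write $\Ex'_j$ for the conditional
expectation just before the index $j$ is revealed.

\begin{lemma}[Size of the increments]\label{lem:increments}
Put $n_1:=N$ and $n_k:=M$ for $k\ge2$, so that $\sum_kn_k\le2N$.  On a regular
half we have $\abs{t_i}\le1$, so the procedure is well-defined.  Moreover, for
$1\le k\le L$ and $g\in H$,
\begin{align}
 \abs{a_i}_k^2&\le\frac\kappa M\qquad(i\in J_k),\label{eq:a}\\
 \ip{d_j}g^2&\le\frac{4A\kappa}M\abs g_k^2\qquad(j\in J_{k-1}),
   \label{eq:jump}\\
 \sum_{j\in J_{k-1}}\Ex'_j\ip{d_j}g^2&\le\frac{4An_k}M\abs g_k^2.
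   \label{eq:bracket}
\end{align}
Here $g$ may depend on the pairs of the half.
\end{lemma}

\begin{proof}
By \eqref{L2} and \eqref{eq:regular},
\[
 \abs{a_i}_k^2=\ip{v_i}{S_k^{-1}v_i}
 =\sup_{g\ne0}\frac{\ip{v_i}g^2}{\abs g_k^2}\le\frac\kappa M.
\]
By \eqref{L1} and \eqref{eq:regular},
\begin{equation}\label{eq:down}
 \norm g_{k-1}^2\le\frac{4A}M\abs g_k^2.
\end{equation}
We use induction on $k$.  For $j\in J_0$, the number $\ip{d_j}g$ is an average
of differences $g(x)-g(y)$ with $x,y\in\supp\mu$.  For $j\in J_{k-1}$,
$k\ge2$, the induction hypothesis gives $\abs{\chi_j-t_j}\le2$.  In both cases
\eqref{L2} yields $\ip{d_j}g^2\le\kappa\norm g_{k-1}^2$, and \eqref{eq:jump}
follows from \eqref{eq:down}.

For $k=1$ the sum in \eqref{eq:bracket} is at most
$N\Var_\mu(g)\le N\norm g_0^2$.  For $k\ge2$ it is at most
$\sum_{j\in J_{k-1}}\ip{v_j}g^2\le M\norm g_{k-1}^2$.  Again apply
\eqref{eq:down}.

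Finally, \eqref{eq:a}, \eqref{eq:jump} and \eqref{eq:size} give
$\abs{\ip{d_j}{a_i}}\le2\sqrt A\,\kappa/M\le1/2$.  The stopped sum therefore
overshoots the level $1/2$ by at most $1/2$, and $\abs{t_i}\le1$ for
$i\in J_k$.
\end{proof}

\begin{proposition}[Exact marginals]\label{prop:marginal}
Every $Y_i$ has law $\mu$.  In particular, $\widehat I_N(f)$ is unbiased for
every $f\in L_1(\mu)$.
\end{proposition}

\begin{proof}
On a regular half, $t_i$ is a stopped martingale starting at zero, so
$\Ex't_i=0$.  On an irregular half, $t_i=0$.  Thus $\Ex'\chi_i=0$.  Given the
pairs of its half, $Y_i$ is therefore equally likely to be $x_i$ or $y_i$, and
both have law $\mu$.
\end{proof}

\section{The variance bound}\label{sec:variance}

We use two concentration inequalities.  First, let $Z_1,\ldots,Z_M$ be
independent and identically distributed in a separable Hilbert space, with
$\norm{Z_i}^2\le\kappa$ and $\norm{\Ex Z_i\otimes Z_i}\le1$.  Then
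\begin{equation}\label{eq:rudelson}
 \mathbb P\Bigl(\Bigl\|\frac1M\sum_{i=1}^MZ_i\otimes Z_i
      -\Ex Z_1\otimes Z_1\Bigr\|>\frac12\Bigr)
 \le4M^2e^{-cM/\kappa};
\end{equation}
see \cite[Lemma~1]{Oliveira2010} and, for infinite dimension,
\cite[Theorem~1.1]{MU2021}.  Second, suppose that a real martingale starts at
zero, has increments bounded by $B$, and has conditional variances with sum at
most $Q$.  By Freedman's inequality \cite{Freedman1975}, its absolute value
reaches $a>0$ with probability at most $2\exp(-a^2/(2Q+2Ba))$.

\begin{lemma}[Failure is rare]\label{lem:failure}
With probability at least $1-\lambda/N$, both halves are regular and no stop
occurs.
\end{lemma}

\begin{proof}
Fix a group $J_k$.  Let $T$ be the positive operator with
$\ip{Tg}g=\norm g_k^2$, and put $Z_i:=\sqrt2\,T^{-1/2}v_i$.  By \eqref{L2},
$\norm{Z_i}^2\le\kappa$.  Also
\[
 \Ex Z_i\otimes Z_i=\Id-\lambda T^{-1},\qquad
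 \frac2MT^{-1/2}S_kT^{-1/2}
 =\frac1M\sum_{i\in J_k}Z_i\otimes Z_i+\lambda T^{-1}.
\]
Hence \eqref{eq:regular} holds for this group outside the event in
\eqref{eq:rudelson}.

On a regular half, apply Freedman's inequality to the partial sums of
$\ip{a_i}{e_{k-1}}$.  By Lemma~\ref{lem:increments} we may take
$B=8\sqrt A\,L\kappa/N$ and $Q=64AL^2\kappa/N$.  A union bound over the groups
and the indices now bounds the probability of failure by
\[
 CN^2\exp\bigl(-cN/(AL^2\kappa)\bigr)\le CN^2(\lambda/N)^{cC_0}.
\]
This is at most $\lambda/N$ when $C_0$ is large.
\end{proof}

\begin{theorem}[Control variates with equal weights]\label{thm:abstract}
Assume \eqref{L1}--\eqref{L3} and \eqref{eq:size}.  Then every node has law
$\mu$ and, for every $f\in L_2(\mu)$,
\begin{equation}\label{eq:oracle}
 \Var[\widehat I_N(f)]
 \le\frac{CA}N\inf_{g\in H}\bigl(\Var_\mu(f-g)+\lambda\norm g^2\bigr).
\end{equation}
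Moreover,
\begin{equation}\label{eq:worst}
 \Ex\sup_{\norm f\le1}\abs{\widehat I_N(f)-I(f)}^2
 \le\frac{CA\kappa\lambda}N.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:marginal}.

\paragraph{Cancellation.}
On a regular half define
\[
 R:=\sum_{k=1}^L\frac{M\lambda}2S_k^{-1}e_{k-1}+e_L.
\]
If no stop occurs, then
\[
 e_{k-1}+\sum_{i\in J_k}t_iv_i
 =e_{k-1}-\Bigl(S_k-\frac{M\lambda}2\Id\Bigr)S_k^{-1}e_{k-1}
 =\frac{M\lambda}2S_k^{-1}e_{k-1}.
\]
Since $\sum_{i\in J_k}\chi_iv_i=e_k+\sum_{i\in J_k}t_iv_i$, summation over $k$
gives
\[
 e_0+\sum_{k=1}^L\sum_{i\in J_k}\chi_iv_i=R.
\]
The vectors $e_0$ of the two halves together contain every $b_i$ exactly once.
By \eqref{eq:node}, on the event of Lemma~\ref{lem:failure},
\begin{equation}\label{eq:identity}
 \sum_{i=1}^N(\delta_{Y_i}-\bar\delta)=R^{(1)}+R^{(2)},
\end{equation}
where the superscripts refer to the halves.

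\paragraph{Integrands in $H$.}
On a regular half, $R$ is a sum of martingale differences under $\Ex'$, whether
or not a stop occurs.  Since $S_k\ge(M\lambda/2)\Id$,
\[
 \Bigl|\frac{M\lambda}2S_k^{-1}f\Bigr|_k^2\le\frac{M\lambda}2\norm f^2.
\]
Orthogonality, \eqref{eq:bracket}, \eqref{eq:regular} and \eqref{L3} give
\[
 \Ex'\ip Rf^2
 \le\sum_{k=1}^L2An_k\lambda\norm f^2+M\norm f_L^2
 \le5AN\lambda\norm f^2.
\]
For $j\in J_{k-1}$, \eqref{eq:jump} gives
\[
 \Bigl\|\frac{M\lambda}2S_k^{-1}d_j\Bigr\|^2
 \le\frac{M\lambda}2\ip{d_j}{S_k^{-1}d_j}\le2A\kappa\lambda.
\]
For $j\in J_L$, \eqref{L2} and \eqref{L3} give $\norm{d_j}^2\le2\kappa\lambda$.
There are at most $N$ increments, so $\Ex'\norm R^2\le2AN\kappa\lambda$.

Outside the event of Lemma~\ref{lem:failure} we use
$\abs{\widehat I_N(f)-I(f)}\le2\norm f$.  Together with \eqref{eq:identity},
these estimates prove \eqref{eq:worst} and
\begin{equation}\label{eq:H-bound}
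 \Ex\abs{\widehat I_N(f)-I(f)}^2\le\frac{24A\lambda}N\norm f^2
 \qquad(f\in H).
\end{equation}

\paragraph{Integrands in $L_2$.}
Put $\Delta_i:=(f(x_i)-f(y_i))/2$, so that $\Ex\Delta_i^2\le\Var_\mu(f)$.  Then
\[
 N\bigl(\widehat I_N(f)-I(f)\bigr)
 =\sum_i\Bigl(\frac{f(x_i)+f(y_i)}2-I(f)\Bigr)
  +\sum_i(\chi_i-t_i)\Delta_i+\sum_it_i\Delta_i.
\]
The first sum has independent centered terms.  Within each half, the second sum
has orthogonal terms.  Both therefore have second moment at most
$CN\Var_\mu(f)$.

The third sum vanishes on an irregular half.  On a regular half put
$g_k:=\sum_{i\in J_k}\Delta_ia_i$.  By Cauchy--Schwarz,
\[
 \abs{g_k}_k^2=\sum_{i\in J_k}\Delta_i\ip{v_i}{g_k}
 \le\Bigl(\sum_{i\in J_k}\Delta_i^2\Bigr)^{1/2}\abs{g_k}_k.
\]
The contribution of the half is $-\sum_k\ip{g_k}{e_{k-1}^*}$, again a sum of
martingale differences.  By \eqref{eq:bracket}, its conditional second moment
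is at most
\[
 \sum_{k=1}^L\frac{4An_k}M\sum_{i\in J_k}\Delta_i^2,
\]
and this has expectation at most $8AN\Var_\mu(f)$.  Hence
$\Var[\widehat I_N(f)]\le CA\Var_\mu(f)/N$.  Apply this to $f-g$, and
\eqref{eq:H-bound} to $g$, to obtain \eqref{eq:oracle}.
\end{proof}

\section{The measures and the Sobolev norm}

\subsection{Admissible measures}

Let $\M$ be a smooth closed connected Riemannian manifold of dimension $n$,
with distance $\abs{x-y}$ and closed balls $B(x,r)$.  Bounded subsets of $\R^n$
are regarded as subsets of a large flat torus.  Let $\nu$ be a probability
measure on $\M$ with support $X$, and put $V(x,r):=\nu(B(x,r))$.  We scale the
metric so that $X$ has diameter at most one.

We call $\nu$ \emph{admissible with exponent $\gamma>0$} if the following
conditions hold for all $x,y\in X$ and $0<r\le1$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $V(x,2r)\le CV(x,r)$ and $V(x,r)\ge cr^\gamma$.
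\item The points $x$ and $y$ lie in a connected subset of $X$ of diameter at
most $C\abs{x-y}$.
\item For every unit vector $e\in T_x\M$ there is $\xi\in T_x\M$ with
$\abs\xi\le r$, $\abs{\ip e\xi}\ge cr$ and $\exp_x\xi\in X$.
\end{enumerate}
Conditions (A2) and (A3) are what we mean by uniformly connected and uniformly
non-flat.  We use two standard consequences of the doubling condition in (A1).
Balls centered in $X$, with radii comparable to $r$ and centers at distance
$O(r)$, have comparable masses.  A ball of radius $O(r)$ contains a bounded
number of $r$-separated points of $X$.

\begin{example}[Admissible measures]\label{ex:admissible}
Suppose that $X$ satisfies {\rm(A2)} and that $\Vol(X\cap B(x,r))\ge cr^n$ for
$x\in X$ and $r\le1$.  Then normalized volume on $X$ is admissible with
$\gamma=n$; condition {\rm(A3)} holds because a thin slab has too little
volume.  This includes $X=\M$ and the closure of every bounded connected
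Lipschitz domain, in particular spheres, simplices and convex bodies.

The beta distribution with parameters $a,a'>0$ is admissible with $n=1$ and
$\gamma=\max(1,a,a')$.  The natural measure on the Sierpi\'nski carpet is
admissible with $n=2$ and $\gamma=\log8/\log3$.
\end{example}

\begin{example}[Connectedness cannot be omitted]
If $X$ is disconnected, some smooth $f$ takes only the values $0$ and $1$ on
$X$ and has integral $a\in(0,1)$.  Every equal-weight rule with nodes in $X$
then has error at least $\operatorname{dist}(Na,\mathbb Z)/N$.  This is at least
$\min(a,1-a)/(2N)$ for one of any two consecutive values of $N$.
\end{example}

\subsection{The mixed Sobolev norm}

For real $\alpha\ge0$, let $H^\alpha(\M)$ have the norm
$\norm{(\Id-\Delta)^{\alpha/2}g}_{L_2(\M)}$, and let $\HH_{s,\alpha}$ be its
$s$-fold Hilbert tensor product.  Only the restriction of a function to $X^s$
affects the estimator.  For a Lipschitz domain, a tensor power of an extension
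operator shows that these restrictions form the usual mixed Sobolev space.  For
$X=[0,1]$ and integer $\alpha$ this is the space of \cite{Dick2026}, with an
equivalent norm.  Put
\begin{equation}\label{eq:theta}
 \sigma:=\alpha-\frac n2,\qquad
 \theta:=\frac12+\frac\sigma\gamma.
\end{equation}
If $\gamma=n$, then $\theta=\alpha/n$.

\section{Finite differences at consecutive scales}\label{sec:ladder}

In this section $\nu$ is admissible and $\alpha>n/2$.  Constants depend only on
$\M$, $\nu$, $\gamma$ and $\alpha$.  Put
\[
 \beta:=\frac1{2\theta}=\frac\gamma{2\sigma+\gamma}\in(0,1).
\]
By Sobolev embedding, we may multiply the norm of $H^\alpha(\M)$ by a constant
so that $\sup\abs g\le\norm g$.  We use this norm and its tensor powers.  With
$\sigma':=\min(\sigma,1)$, the embedding also gives
\begin{equation}\label{eq:holder}
 \abs{g(x)-g(y)}^2\le C\abs{x-y}^{\sigma'}\norm g^2.
\end{equation}
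For $r>0$ define the mean square difference at scale $r$ by
\[
 D_r(g):=\frac14\iint_{\abs{x-y}\le r}
 \frac{(g(x)-g(y))^2}{V(x,r)+V(y,r)}\dd\nu(x)\dd\nu(y).
\]
The next lemma is a path comparison of the kind used in \cite{DS1993}.  It is
the only place where connectedness is needed.

\begin{lemma}[Consecutive scales]\label{lem:scales}
For all $r>0$ and $g\in L_2(\nu)$, we have $D_{2r}(g)\le CD_r(g)$.
\end{lemma}

\begin{proof}
Choose a maximal $r/4$-separated subset $\mathcal Z$ of $X$.  The balls
$B_z:=B(z,r/4)$, $z\in\mathcal Z$, cover $X$ with bounded overlap.  Let
$\rho(z,z')$ be the root mean square of $g(x)-g(y)$ over $B_z\times B_{z'}$,
with respect to the normalized restriction of $\nu\otimes\nu$.  By Minkowski's
inequality, $\rho$ satisfies the triangle inequality.

Write $z\sim z'$ if $B_z$ and $B_{z'}$ meet.  Any two points of their union are
then at distance at most $r$.  Doubling and bounded overlap give
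\[
 D_{2r}(g)\le C\sum_{\abs{z-z'}\le3r}V(z,r)\rho(z,z')^2,
 \qquad
 \sum_{z\sim z'}V(z,r)\rho(z,z')^2\le CD_r(g).
\]
If $\abs{z-z'}\le3r$, then (A2) supplies a connected subset of $X$, of diameter
at most $Cr$, which contains $z$ and $z'$.  The balls meeting this set form a
finite closed cover of it, so their intersection graph is connected.  Their
number is bounded.  Hence $z$ and $z'$ are joined by a $\sim$-path of bounded
length in $B(z,Cr)$.

Apply the triangle inequality and Cauchy--Schwarz along these paths.  The
masses along a path are comparable, and each edge is used by a bounded number
of pairs $(z,z')$.  Thus the first sum is at most a constant times the second.
\end{proof}

Fix finitely many charts, each extending smoothly beyond the closure of its
domain, and $h_0\in(0,1]$ such that every ball of radius $4h_0$ lies in one of
them.  A \emph{polynomial} will be a polynomial of degree at most
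$q:=\lfloor\sigma\rfloor$ in one of these charts.  Put
\[
 \norm p_{x,h}:=\max_{\abs\tau\le q}h^{\abs\tau}\abs{\partial^\tau p(x)}.
\]
The connection between non-flatness and polynomial inequalities is classical
\cite{JW1984}.  We prove the form that we need.

\begin{lemma}[Polynomials on the support]\label{lem:remez}
Let $x\in X$ and $0<h\le h_0$, and let $p$ be a polynomial in a chart
containing $B(x,2h)$.  Then
\[
 \norm p_{x,h}^2\le\frac C{V(x,h)}\int_{B(x,h)}p^2\dd\nu.
\]
\end{lemma}

\begin{proof}
Assume that $\norm p_{x,h}=1$.  Then $h^{\abs\tau}\abs{\partial^\tau p}\le C$
on $B(x,2h)$ for all $\tau$.  For $0\le i\le q$ put
\[
 m_i:=\max_{\abs\tau=i}\ \max_{X\cap B(x,2^{-i-1}h)}h^i\abs{\partial^\tau p}.
\]
Let $i<q$, $\abs\tau=i$, $z\in X\cap B(x,2^{-i-2}h)$ and $0<t\le2^{-i-2}$.
Apply (A3) at $z$, with radius $th$ and in the direction of the gradient of
$\widetilde p:=h^i\partial^\tau p$.  Taylor's formula along the resulting
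geodesic gives
\[
 c\,th\,\abs{\nabla\widetilde p(z)}\le2m_i+Ct^2.
\]
Thus $m_{i+1}\le C(m_i/t+t)$.  Since $m_i\le C$, optimization in $t$ gives
$m_{i+1}\le C\sqrt{m_i}$.  At least one of $m_0,\ldots,m_q$ is at least $1$,
and hence $m_0\ge c$.

Consequently $\abs{p(z)}\ge c$ at some $z\in X\cap B(x,h/2)$.  The bound on the
gradient gives $\abs p\ge c/2$ on a ball $B(z,c'h)\subset B(x,h)$.  By
doubling, the mass of this ball is comparable to $V(x,h)$.
\end{proof}

\begin{lemma}[Values and differences in one factor]\label{lem:one-factor}
Let $g\in H^\alpha(\M)$, $0<\lambda\le1$ and $0<r\le1$.  For $x,y\in X$ with
$\abs{x-y}\le r$,
\begin{align}
 \abs{g(x)}^2
 &\le C\lambda^{-\beta}\bigl(\norm g_{L_2(\nu)}^2+\lambda\norm g^2\bigr),
 \label{eq:value}\\
 \abs{g(x)-g(y)}^2
 &\le C\lambda^{-\beta}\bigl(D_r(g)+\lambda\norm g^2\bigr).
 \label{eq:difference}
\end{align}
The constant is independent of $r$ and $\lambda$.
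\end{lemma}

\begin{proof}
Put $h:=h_0\lambda^{1/(2\sigma+\gamma)}$.  Then, for $z\in X$,
\begin{equation}\label{eq:h}
 V(z,h)^{-1}\le C\lambda^{-\beta},\qquad h^{2\sigma}\le\lambda^{1-\beta}.
\end{equation}
In a chart containing $B(x,4h_0)$ there is a polynomial $p$ with
\begin{equation}\label{eq:approx}
 \sup_{B(x,2h)}\abs{g-p}\le Ch^\sigma\norm g.
\end{equation}
Indeed, multiply $g$ by a fixed cutoff, regard it as an element of
$H^\alpha(\R^n)$, and split its Fourier transform at frequency $1/h$.  By
Cauchy--Schwarz, the high-frequency part is bounded by $Ch^\sigma\norm g$.  The
derivatives of order $q+1$ of the low-frequency part are bounded by
$Ch^{\sigma-q-1}\norm g$, because $q+1>\sigma$.  Take for $p$ the Taylor
polynomial of the latter part at $x$.

For any constant $a$, Lemma~\ref{lem:remez} applied to $p-a$, together with
\eqref{eq:approx} and \eqref{eq:h}, gives
\begin{equation}\label{eq:local}
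 \abs{g(x)-a}^2\le C\lambda^{-\beta}
 \Bigl(\int_{B(x,h)}(g-a)^2\dd\nu+\lambda\norm g^2\Bigr).
\end{equation}
The choice $a=0$ proves \eqref{eq:value}.

Suppose first that $r\ge h$.  Let $a$ be the mean of $g$ on $B(x,2r)$, a ball
which contains both $B(x,h)$ and $B(y,h)$.  By doubling and
Lemma~\ref{lem:scales},
\[
 \int_{B(x,2r)}(g-a)^2\dd\nu\le CD_{4r}(g)\le CD_r(g).
\]
Now \eqref{eq:difference} follows from \eqref{eq:local} at $x$ and at $y$.

Suppose next that $r<h$.  For $z\in X\cap B(x,h)$, apply Lemma~\ref{lem:remez}
to $p-p(z)$ on $B(z,r)$, and then use \eqref{eq:approx}.  This gives
\[
 r^2\abs{\nabla p(z)}^2
 \le\frac C{V(z,r)}\int_{B(z,r)}\bigl(g(z')-g(z)\bigr)^2\dd\nu(z')
   +Ch^{2\sigma}\norm g^2.
\]
Average over $z\in B(x,h)$, and apply Lemma~\ref{lem:remez} on this ball to the
partial derivatives of $p$.  We obtain
\[
 r^2\sup_{B(x,h)}\abs{\nabla p}^2
 \le\frac{CD_r(g)}{V(x,h)}+Ch^{2\sigma}\norm g^2.
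\]
Finally,
$\abs{g(x)-g(y)}\le Cr\sup_{B(x,h)}\abs{\nabla p}+Ch^\sigma\norm g$, and
\eqref{eq:h} completes the proof.
\end{proof}

We now define the couplings.  Put $p_0:=\nu\otimes\nu$.  For $k\ge1$ and
$r=2^{-k}$, consider the symmetric measure
\[
 \frac{\mathbf1_{\{\abs{x-y}\le r\}}}{2(V(x,r)+V(y,r))}\dd\nu(x)\dd\nu(y).
\]
Its marginals are at most $\nu/2$.  Add mass on the diagonal to obtain a
symmetric measure $p_k$ with marginals $\nu$.

Let $P_k$ be the Markov operator on $L_2(\nu)$ associated with $p_k$.  It is
self-adjoint and satisfies $0\le P_k\le\Id$.  For $k=0$ this holds because
$P_0$ is a projection, and for $k\ge1$ because the holding probability is at
least $1/2$.  The quadratic form of $\Id-P_k$ is $D_{2^{-k}}$ for $k\ge1$, and
$4D_1$ for $k=0$.  For a function of $m$ variables put
\[
 \D_k(f):=\frac12\int\bigl(f(x)-f(y)\bigr)^2\dd p_k^{\otimes m}(x,y)
 =\ip{(\Id-P_k^{\otimes m})f}f_{L_2(\nu^m)}.
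\]

\begin{lemma}[Differences on a product]\label{lem:product}
Let $m\ge1$, $f\in\HH_{m,\alpha}$, $k\ge0$, $\lambda>0$ and
$(x,y)\in\supp p_k^{\otimes m}$.  With $C$ independent of $m$,
\begin{align}
 \D_k(f)&\le Cm\,\D_{k+1}(f),\label{eq:prod1}\\
 \abs{f(x)-f(y)}^2
   &\le C^m\Lambda_m(\lambda)\bigl(\D_k(f)+\lambda\norm f^2\bigr),
   \label{eq:prod2}\\
 \D_k(f)&\le Cm\,2^{-\sigma'k}\norm f^2,\label{eq:prod3}
\end{align}
where
\[
 \Lambda_m(\lambda):=\sum_{\boldsymbol\ell\in\Nzero^m}
 2^{\beta\abs{\boldsymbol\ell}_1}
 \min\bigl(1,2^{-\abs{\boldsymbol\ell}_1}/\lambda\bigr).
\]
\end{lemma}

\begin{proof}
Let $\D_{k,j}$ be the quadratic form of $\Id-P_k$ acting in the $j$th variable.
The operators in different variables commute and have spectrum in $[0,1]$.
Since $\max_j(1-t_j)\le1-\prod_jt_j\le\sum_j(1-t_j)$ on $[0,1]^m$,
\[
 \max_j\D_{k,j}(f)\le\D_k(f)\le\sum_{j=1}^m\D_{k,j}(f).
\]
Lemma~\ref{lem:scales}, integrated over the other variables, now gives
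\eqref{eq:prod1}.

On $\HH_{m,\alpha}$ the form $\D_{k,j}$ is represented by
$G=G_1\otimes\cdots\otimes G_m$.  Here $G_j$ represents the form of $\Id-P_k$
on $H^\alpha(\M)$, and the other factors represent $\norm\cdot_{L_2(\nu)}^2$.
All factors lie between $0$ and $\Id$, and $\norm{G_j}\le C2^{-\sigma'k}$ by
\eqref{eq:holder}.  This proves \eqref{eq:prod3}.

For \eqref{eq:prod2}, change one coordinate at a time.  At the cost of a factor
$m^2$ we may assume that $x,y\in X^m$ differ only in coordinate $j$, and there
by at most $2^{-k}$.  Then $f(x)-f(y)=\ip\phi f$ with
$\phi=\phi_1\otimes\cdots\otimes\phi_m$, where
$\phi_j=\delta_{x_j}-\delta_{y_j}$ and $\phi_i=\delta_{x_i}$ for $i\ne j$.  Let
$\omega_i$ be the spectral measure of $G_i$ at $\phi_i$.  For $0<a\le1$,
Lemma~\ref{lem:one-factor} says that
\[
 \int\frac{\dd\omega_i(t)}{t+a}
 =\sup_{g\ne0}\frac{\ip{\phi_i}g^2}{\ip{(G_i+a\Id)g}g}\le Ca^{-\beta}.
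\]
Thus $\omega_i([0,a])\le Ca^{1-\beta}$, and in particular
$\omega_i(\{0\})=0$.  Divide $(0,1]^m$ into the boxes
$\prod_i(2^{-\ell_i-1},2^{-\ell_i}]$.  This gives
\[
\begin{aligned}
 \ip\phi{(G+\lambda\Id)^{-1}\phi}
 &=\int\frac{\dd\omega_1(t_1)\cdots\dd\omega_m(t_m)}{t_1\cdots t_m+\lambda}\\
 &\le C^m\sum_{\boldsymbol\ell\in\Nzero^m}
   2^{-(1-\beta)\abs{\boldsymbol\ell}_1}
   \min\bigl(2^{\abs{\boldsymbol\ell}_1},\lambda^{-1}\bigr)
 =C^m\Lambda_m(\lambda).
\end{aligned}
\]
Cauchy--Schwarz and $\D_{k,j}\le\D_k$ prove \eqref{eq:prod2}.
\end{proof}

Grouping the terms of $\Lambda_s$ by $\abs{\boldsymbol\ell}_1$, and using
$0<\beta<1$, gives
\begin{equation}\label{eq:Lambda-log}
 \Lambda_s(\lambda)\le C_s\lambda^{-\beta}\bigl(\log(2/\lambda)\bigr)^{s-1}
 \qquad(0<\lambda\le1).
\end{equation}
For $\beta<\beta'\le1$, the inequality $\min(1,t)\le t^{\beta'}$ gives instead
\begin{equation}\label{eq:Lambda-power}
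 \Lambda_m(\lambda)\le(1-2^{\beta-\beta'})^{-m}\lambda^{-\beta'}
 \qquad(\lambda>0).
\end{equation}

\section{Main theorem}

In this section $\nu$ is admissible with exponent $\gamma$, and $\mu$ is a
probability measure on $X^s$ of the form
\begin{equation}\label{eq:density}
 \dd\mu=\varphi\dd\nu^s,\qquad c_0\le\varphi\le1/c_0,
\end{equation}
with $0<c_0\le1$.  The density $\varphi$ is only assumed to be measurable, and
it need not be a product.  For $N\ge3$ put $\eta_N:=(\log N)^{s+2}/N$.

\begin{theorem}[Higher order sampling with equal weights]\label{thm:main}
Let $\alpha>n/2$, and let $\theta$ be given by \eqref{eq:theta}.  For every
$N\ge3$ there are random points $Y_1,\ldots,Y_N$, each with law $\mu$, such
that for all $f\in L_2(\mu)$,
\begin{equation}\label{eq:main}
 \Var[\widehat I_N(f)]\le\frac CN\inf_{g\in\HH_{s,\alpha}}
 \bigl(\Var_\mu(f-g)+\eta_N^{2\theta}\norm g_{\HH_{s,\alpha}}^2\bigr).
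\end{equation}
In particular, for $f\in\HH_{s,\alpha}$,
\[
 \bigl(\Ex\abs{\widehat I_N(f)-I(f)}^2\bigr)^{1/2}
 \le CN^{-\theta-1/2}(\log N)^{(s+2)\theta}\norm f_{\HH_{s,\alpha}}.
\]
The same points satisfy
\[
 \Ex\sup_{\norm f_{\HH_{s,\alpha}}\le1}\abs{\widehat I_N(f)-I(f)}^2
 \le C\eta_N^{2\theta}.
\]
The constant depends only on $\M,\nu,\gamma,\alpha,s$ and $c_0$.
\end{theorem}

\begin{proof}
Take $\Omega=\M^s$ and $H=\HH_{s,\alpha}$, normalized as in
Section~\ref{sec:ladder}.  For $k\ge1$, let $\pi_k$ be the sum of
$c_0p_k^{\otimes s}$ and the measure $(\varphi-c_0)\nu^s$ placed on the
diagonal.  Both marginals equal $\mu$, and
\[
 \E_k=c_0\D_k\quad(k\ge1),\qquad c_0\D_0\le\E_0\le c_0^{-1}\D_0.
\]
The last inequalities follow from $\Var_\mu(f)=\inf_a\int(f-a)^2\dd\mu$.

Put $\lambda:=(C_1\eta_N)^{2\theta}$, where $C_1\ge1$ is chosen below.  Suppose
first that $\lambda\le1$.  Since $\lambda\ge N^{-2\theta}$, we have
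$\log(N/\lambda)\le C\log N$.  By Lemma~\ref{lem:product} and
\eqref{eq:Lambda-log}, the couplings form a ladder with
\[
 A=C,\qquad L=\lceil C\log N\rceil,\qquad
 \kappa=C\lambda^{-\beta}(\log N)^{s-1}=\frac{CN}{C_1(\log N)^3}.
\]
None of the constants denoted by $C$ depends on $C_1$.  Hence \eqref{eq:size}
holds once $C_1$ is large, and Theorem~\ref{thm:abstract} gives all the
assertions.

If $\lambda>1$, use independent points.  The assertions then follow from
$\sup\abs g\le\norm g$.
\end{proof}

\begin{corollary}[Root mean square rate]\label{cor:rmse}
Let $X$ be a closed connected Riemannian manifold, or the closure of a bounded
connected Lipschitz domain, of dimension $n$.  Let $\nu$ be its normalized
volume and assume \eqref{eq:density}.  Construct the points of
Theorem~\ref{thm:main} with smoothness parameter $d>n/2$.  Then, for every real
$\alpha\ge0$ and every $f\in\HH_{s,\alpha}$, with $\rho:=\min(\alpha,d)/n$,
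\[
 \bigl(\Ex\abs{\widehat I_N(f)-I(f)}^2\bigr)^{1/2}
 \le CN^{-\rho-1/2}(\log N)^{(s+2)\rho}\norm f_{\HH_{s,\alpha}}.
\]
\end{corollary}

\begin{proof}
By Example~\ref{ex:admissible}, \eqref{eq:main} holds with the space
$\HH_{s,d}$ and $\theta=d/n$.  We may assume that $\alpha\le d$.  Let $g$ be
the projection of $f$ onto the eigenfunctions of
$((\Id-\Delta)^{1/2})^{\otimes s}$ with eigenvalue at most $\eta_N^{-1/n}$.
Then
\[
 \norm{f-g}_{L_2(\M^s)}^2+\eta_N^{2d/n}\norm g_{\HH_{s,d}}^2
 \le C\eta_N^{2\alpha/n}\norm f_{\HH_{s,\alpha}}^2.
\]
Since $\mu$ has a bounded density with respect to volume, the claim follows.
\end{proof}

We next take $\mu=\nu^s$ and consider the dependence on $s$.  Let
$f=\sum_{u\subseteq\{1,\ldots,s\}}f_u$ be the ANOVA decomposition with respect
to $\nu$.  Thus $f_u$ depends only on $x_u$ and has $\nu$-mean zero in each of
these variables.  For positive weights $w_1,w_2,\ldots$ put
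$w_u:=\prod_{j\in u}w_j$ and
\[
 \norm f_w^2:=\abs{I(f)}^2
 +\sum_{u\ne\emptyset}w_u^{-1}\norm{f_u}_{\HH_{\abs u,\alpha}}^2.
\]
For Lebesgue measure on the cube, bounds of the following type are given in
\cite{GD2015}.

\begin{theorem}[A bound independent of the dimension]\label{thm:weighted}
Let $\mu=\nu^s$, $\alpha>n/2$ and $1/2\le\tau<\theta$, and suppose that
$\sum_{j\ge1}w_j^{1/(2\tau)}<\infty$.  For all $s\ge1$ and $N\ge3$ there are
random points $Y_1,\ldots,Y_N$, each with law $\mu$, such that for all
$f\in\HH_{s,\alpha}$,
\[
 \bigl(\Ex\abs{\widehat I_N(f)-I(f)}^2\bigr)^{1/2}
 \le CN^{-\tau-1/2}(\log N)^{4\tau+1/2}\norm f_w.
\]
The constant is independent of $s$.
\end{theorem}

\begin{proof}
The normalization of Section~\ref{sec:ladder} amounts to multiplying all
weights by one constant, so we may adopt it.  Put $\beta':=1/(2\tau)$, so that
$\beta<\beta'\le1$ and $W:=\sum_jw_j<\infty$.  We have
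\[
 w_u\le\frac{W^{\abs u}}{\abs u!}\le e^{2W}2^{-\abs u},
 \qquad
 \sup\abs f\le\Bigl(\sum_uw_u\Bigr)^{1/2}\norm f_w\le e^{W/2}\norm f_w.
\]
Take $\pi_k:=p_k^{\otimes s}$.  The operator $P_k^{\otimes s}$ preserves each
ANOVA subspace, so $\E_k(f)=\sum_u\D_k(f_u)$.  Let $0<\lambda\le1$.

If $w_u>\lambda$, then $\abs u\le C\log(2/\lambda)$ and we use
\eqref{eq:prod1}.  Otherwise,
$\D_{k-1}(f_u)\le\norm{f_u}^2\le\lambda w_u^{-1}\norm{f_u}^2$.  Hence
\[
 \E_{k-1}(f)\le C\log(2/\lambda)\,\E_k(f)+\lambda\norm f_w^2.
\]
Next apply \eqref{eq:prod2} and \eqref{eq:Lambda-power} to $f_u$, with
$\lambda/w_u$ in place of $\lambda$.  Cauchy--Schwarz in $u$ gives, on
$\supp\pi_k$,
\[
 \abs{f(x)-f(y)}^2
 \le\lambda^{-\beta'}\prod_{j\ge1}\bigl(1+Cw_j^{\beta'}\bigr)
   \bigl(\E_k(f)+\lambda\norm f_w^2\bigr),
\]
and the product is finite.  Finally, $\abs u\,w_u\le C$ and \eqref{eq:prod3}
give $\E_L(f)\le C2^{-\sigma'L}\norm f_w^2$.

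For the norm $e^{W/2}\norm\cdot_w$ we thus have a ladder with
$A,L\le C\log(2/\lambda)$ and $\kappa=C\lambda^{-\beta'}$.  Choose
$\lambda:=(C_1(\log N)^4/N)^{2\tau}$.  For large $C_1$, condition
\eqref{eq:size} holds, and Theorem~\ref{thm:abstract} bounds the variance by
$C\lambda(\log N)N^{-1}\norm f_w^2$.  If this $\lambda$ exceeds one,
independent points satisfy the same bound.
\end{proof}

The lower bounds use Bakhvalov's bump argument \cite{Bakhvalov}.

\begin{proposition}[The exponent is optimal]\label{prop:lower}
Let $\alpha\ge0$ and assume \eqref{eq:density}.  In each of the following
cases, some $f$ in the unit ball of $\HH_{s,\alpha}$ has root mean square error
at least $cN^{-\theta-1/2}$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=2.2em]
\item $V(x,r)\le Cr^\gamma$ for all $x\in X$ and $r\le1$, and the method is any
randomized algorithm, possibly adaptive and nonlinear, which uses at most $N$
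function values.
\item $V(x_0,r)\le Cr^\gamma$ for one $x_0\in X$ and all $r\le1$, and the
method is an equal-weight rule with $N$ nodes, each of law $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $h:=(c_1/N)^{1/\gamma}$ with a small constant $c_1$.  For $z\in X$, rescale
a fixed smooth bump in a chart to obtain a nonnegative function $f_z$ of the
first variable which is supported in $B(z,h)$ and equals $c_2h^\sigma$ on
$B(z,c_3h)$.  For small $c_2$ it has norm at most one, and by (A1),
\[
 I(f_z)\ge ch^{\sigma+\gamma}\ge cN^{-\theta-1/2}.
\]
In case (b), the expected number of nodes in the support of $f_{x_0}$ is at most
$1/2$.  The estimate is therefore zero with probability at least $1/2$.

In case (a), a maximal $3h$-separated subset of $X$ has at least $2N$ points,
and the corresponding bumps have disjoint supports.  Run the algorithm on the
zero function.  For some $z$, it avoids the support of $f_z$ with probability
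at least $1/2$.  On this event it gives the same output for $f_z$ and $-f_z$.
One of these two functions thus has mean square error at least $I(f_z)^2/2$.
\end{proof}

Case (a) applies to Corollary~\ref{cor:rmse} with $d\ge\alpha$ and to the
Sierpi\'nski carpet.  Case (b) applies to every beta distribution.

\section{Further remarks}

\begin{enumerate}[leftmargin=2.2em]
\item In the absence of a stop, the vector $(t_i)_{i\in J_k}$ solves one linear
system, with matrix $(\ip{v_i}{v_j})_{i,j\in J_k}+(M\lambda/2)\Id$ and
right-hand side $(-\ip{v_i}{e_{k-1}})_{i\in J_k}$.  It involves values and
$\mu$-integrals of the reproducing kernel, but no values of $f$.
\item The test \eqref{eq:regular} and the stops secure the exact marginals and
the bound on $L_2$.  One may omit both and truncate $t_i$ to $[-1,1]$.  By
Lemma~\ref{lem:failure}, this changes the nodes with probability at most
$\lambda/N$.  The bounds \eqref{eq:worst} and \eqref{eq:H-bound} remain valid,
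and the bias is at most $2\lambda\sup\abs f/N$.
\item In Theorem~\ref{thm:main} the $s$ factors may be different admissible
measures, with $\theta$ the smallest of their exponents.  Indeed,
Lemma~\ref{lem:one-factor} remains true when $\beta$ is increased.
\item Optimality is proved only for the algebraic exponent, and it refers to
the number of function values.  For Lebesgue measure on the cube, scrambled
nets are much cheaper to generate and have a smaller logarithmic factor
\cite{Dick2026}.  We do not know the best logarithmic factor for rough
densities.
\end{enumerate}

\end{document}
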